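# Can Graph Filters Compete with Sparse Embeddings of Unlimited Rank?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph filters of unlimited rank can outperform trained embedding models in collaborative filtering (CF), even on very sparse data. Rank-based learning guarantees do not cover this regime, because they require more interactions per node than the rank. We prove a guarantee in which the rank does not appear. Our method, RGF-CF, applies the filter of an infinitely wide, untrained LightGCN to graphs of its own past prediction errors, followed by a threshold read-out. It is deterministic, makes one pass over the data, and runs in polynomial time.

On every sequence of $N\ge n$ interactions among $n$ users and items, its total log-loss is within $O(k\sqrt{nN}\log N)$ of the best model whose probabilities are dot products of nonnegative $k$-sparse embeddings, in any dimension. For i.i.d. data from such a model, $O(k^2(\log\log N)^2)$ interactions per node bring the recall within any fixed additive error of the optimum, for all list lengths at once. Under a quantitative form of the Kesten–Stigum conjecture, for fixed $k\ge2$ and fixed $N/n\ge k^2$, no polynomial-time recommender improves the log-loss bound by more than an absolute constant factor.

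## 1 Introduction

Graph convolution is a standard tool for recommendation with implicit feedback. LightGCN [2] showed that feature transformations and activations can be removed from it. Shen et al. [1] then removed the training. They proved that an untrained LightGCN of infinite dimension is a closed-form graph filter, called LGCN-IDE, and built the baseline GF-CF on it. On Amazon-book, LGCN-IDE reaches recall 0.0612, against 0.0485 for a trained LightGCN of dimension 512.

Amazon-book has about 21 interactions per node, meaning that $N/n\approx21$. Learning a general preference matrix of rank $r$ takes order $r$ interactions per node [5]. Rank is therefore a poor measure of complexity for such data. A catalog may contain thousands of niches, while each user and each item belongs to only a few of them. The natural description is by *sparse embeddings of unlimited dimension*.

This leads to two questions. *Can a method built from graph filters predict as well as the best such model, without fitting that model? Could any other efficient method do so with less data?*

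We answer the first question positively and, assuming a conjecture on community detection, the second negatively. The filter is the one from [1], but its input changes. We apply it to residual graphs, which record the differences between observations and earlier predictions. Each residual carries a complex phase determined by the predicted probability. The phases allow linear filters to test a mixture of any number of niches, whatever their sizes.

Our contributions are as follows.

1. We propose Residual Graph Filter based CF (RGF-CF). On every interaction sequence with $N\ge n$, its log-loss regret against nonnegative $k$-sparse embeddings of any dimension is $O(k\sqrt{nN}\log N)$. The same predictions compete with softmax dot-product models of bounded norm. The method knows neither $k$ nor the norm (Theorem 3).
2. We prove ranking guarantees in which $\log N$ is replaced by $\log\log N$. For i.i.d. data from a nonnegative $k$-sparse model, they give near-optimal recall at every list length (Theorem 4). The rank may be of order $n$, in which case rank-based bounds require order $n^2$ interactions.
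3. Assuming a quantitative Kesten–Stigum conjecture, we prove a lower bound of order $k\sqrt{nN}\log N$ for all polynomial-time recommenders, for fixed $k\ge2$ and fixed $N/n\ge k^2$ (Theorem 5). Exponential time allows regret $O(kn\log N)$.

These results concern RGF-CF. We do not claim them for a single filter applied to the raw interaction matrix.

Section 2 fixes the setting. Section 3 explains the role of residuals and phases. Section 4 gives the method and its guarantees, and Section 5 gives the lower bound. Section 6 reviews related works, Section 7 concludes, and Section 8 contains the proofs.

## 2 Preliminaries

### 2.1 Notations and Terminology

Let $\mathcal U$ and $\mathcal I$ be the nonempty sets of users and items, and let $n=|\mathcal U|+|\mathcal I|$. There are $N\ge\max\{n,16\}$ rounds, and $N$ is known. Logarithms are natural, $\iota=\sqrt{-1}$, and $C$ denotes an absolute constant. We write
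$$\delta=\sqrt{n/N},\qquad\text{so that}\qquad N\delta=n/\delta=\sqrt{nN}.$$

In round $t$, a user $u_t$ arrives. The recommender outputs a distribution $Q_t(\cdot\mid u_t)$ on items and then observes the chosen item $i_t$. Thus every interaction is predicted before it is seen. Unless stated otherwise, the sequence is arbitrary and may contain repetitions.

A *model* $P$ assigns a distribution $P(\cdot\mid u)$ to every user. The *regret* against $P$ is
$$\operatorname{Reg}(P)=\sum_{t=1}^N\log\frac{P(i_t\mid u_t)}{Q_t(i_t\mid u_t)}.$$
The model may be chosen after seeing the whole sequence.

### 2.2 Embedding Models

**Definition 1 (Sparse embedding model).** A model belongs to $\mathcal S_k$ if $P(i\mid u)=x_u^Ty_i$, where the vectors $x_u,y_i$ are nonnegative and have at most $k$ nonzero entries each. Their dimension is arbitrary.

This is the latent class model of CF [3], with any number of classes and at most $k$ classes per node. There is no condition on the sizes, weights or overlaps of the classes. For example, a disjoint union of niches with 100 users and 100 items each has $k=1$ and rank $n/200$.

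The family is far from convex. Every deterministic model lies in $\mathcal S_1$, so the convex hull of $\mathcal S_1$ contains all models.

**Definition 2 (Softmax embedding model).** A model belongs to $\mathcal E_B$ if $P(i\mid u)\propto\exp(e_u^Te_i)$ for real vectors of any dimension with $\max_u\|e_u\|\cdot\max_i\|e_i\|\le B$.

This covers the softmax of the scores of any dot-product recommender with bounded output embeddings, including a trained LightGCN.

### 2.3 LGCN-IDE Brief

For a matrix $R\in\mathbb C^{\mathcal U\times\mathcal I}$ and a positive diagonal matrix $D$, put
$$A=\begin{bmatrix}0&R\\R^*&0\end{bmatrix},\qquad \tilde A=D^{-1/2}AD^{-1/2}=\begin{bmatrix}0&\tilde R\\\tilde R^*&0\end{bmatrix}.$$
The scores of LGCN-IDE have the form $\sum_l\beta_l\tilde R(\tilde R^*\tilde R)^l$, where $R$ is the interaction matrix and $D$ contains the node degrees [1].

We use infinite depth and $\beta_l=1$. Suppose that $D-A\succ0$. The spectrum of $\tilde A$ is symmetric about zero, so $\|\tilde A\|<1$ and
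$$W=(D-A)^{-1}=D^{-1/2}\Big(\sum_{l\ge0}\tilde A^l\Big)D^{-1/2}.\tag{1}$$
The user–item block of the sum is $\sum_{l\ge0}\tilde R(\tilde R^*\tilde R)^l$. On the normalized Laplacian $I-\tilde A$, the sum is the low-pass filter $h(\lambda)=1/\lambda$.

## 3 On the Importance of Residuals and Phases

In this section we identify a spectral condition under which a recommender competes with all of $\mathcal S_k$.

Each of our predictions is a weighted average of two vectors $q\in[N^{-2},1]^{\mathcal I}$. We write $\langle\cdot\rangle$ for this average in the current round. Thus $Q_t(i\mid u_t)=\langle q_i\rangle$ and $\langle\sum_iq_i\rangle=1$. The *residual* of a test function $g(u,i,q)$ is
$$\operatorname{res}_t[g]=\Big\langle\sum_i\big(\mathbf 1\{i=i_t\}-q_i\big)\,g(u_t,i,q_i)\Big\rangle.$$
It is linear in $g$, vanishes when $g$ depends only on $u$, and satisfies $|\operatorname{res}_t[g]|\le2\sup|g|$.

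Set
$$M=8\log N,\qquad J=\lceil M/\delta\rceil,\qquad s_j=\pi j/M\quad(0\le j\le J).$$
The $j$-th *residual graph* has edge weights
$$R_j(u,i)=\frac{\delta}{16}\sum_{t:\,u_t=u}\Big\langle\big(\mathbf 1\{i=i_t\}-q_i\big)\,q_i^{-\iota s_j}\Big\rangle.\tag{2}$$
Let $A_j$ be its adjacency matrix, as in Section 2.3. We combine these graphs with the fixed coefficients
$$\alpha_0=\frac15,\qquad\alpha_j=\frac15\left(\frac1{j^2}+\frac{\min\{1,M/j\}}{j\log M}\right)\quad(j\ge1).$$
Since $\log M>3$, we have $\sum_j\alpha_j\le\frac15\big(1+\frac{\pi^2}{6}+\frac{3+\log M}{\log M}\big)\le1$.

**Definition 3 (Balanced predictions).** The predictions are *balanced* if, after round $N$, there are diagonal matrices $D_0,\dots,D_J$ with
$$D_j-A_j\succ0\ \text{ for all }j,\qquad\sum_j\alpha_j\operatorname{tr}D_j\le3n.\tag{3}$$

Condition (3) limits the quadratic form $z^*A_jz$ of every bounded graph signal $z$. In this sense, little smooth structure remains in the errors.

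Define two increasing concave functions on $[0,\infty)$:
$$\psi_1(z)=\begin{cases}z,&z\le1,\\1+\log z,&z>1,\end{cases}\qquad\psi_2(z)=\begin{cases}z,&z\le1,\\2-1/z,&z>1.\end{cases}$$

**Theorem 1.** *Suppose the predictions are balanced. Let $x_u,y_i$ be nonnegative $k$-sparse vectors with $x_u^Ty_i\le1$ for all $u,i$. For $a\in\{1,2\}$, put*
$$F_a(u,i,q)=\sum_c\psi_a\!\left(\frac{x_{uc}y_{ic}}q\right).$$
*Then, with $\Lambda_1=M$ and $\Lambda_2=\log M$,*
$$\Big|\sum_t\operatorname{res}_t[F_a]\Big|\le244\,k\Lambda_a\sqrt{nN}.$$

**Remark (Interpretations of Theorem 1).** The test $F_a$ examines each niche separately. It nevertheless controls the whole mixture. Indeed, $\psi_a$ is concave and vanishes at zero, so it is subadditive. Together with $\psi_a(z)\le z$, this gives
$$\psi_a\!\left(\frac{x_u^Ty_i}q\right)\le F_a(u,i,q)\le\frac{x_u^Ty_i}q.\tag{4}$$
The phases remove the dependence on the rank. A Fourier expansion of $\psi_a(z)$ in $\log z$ produces the terms
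$$q^{-\iota s}\sum_c x_{uc}^{\iota s}\,y_{ic}^{\iota s},$$
where zero entries stay zero. The sum is a dot product of two vectors of squared norm at most $k$. Neither the number of niches nor their sizes affect this bound.

## 4 A Rank-Free Framework

### 4.1 The Algorithm

RGF-CF maintains the graphs (2), initially empty, and diagonal matrices $D_j$, initially equal to $I$. Write $W_j=(D_j-A_j)^{-1}$ for the filter (1). Let $\mathcal G$ be the geometric grid from $N^{-2}$ to $1$ with $\lceil14\delta^{-2}\log N\rceil$ steps. A round with user $u$ has four steps.

1. **Normalize.** While $W_j(v,v)>2$ for some $j$ and some node $v$, add $1$ to $D_j(v,v)$ and update $W_j$.

2. **Filter.** For each item $i$ and each level $q\in\mathcal G$, compute
$$T(u,i,q)=\operatorname{Re}\sum_{j=0}^J\alpha_jW_j(i,u)\,q^{-\iota s_j}.$$

3. **Read out.** For a threshold $\theta$, let $q_i^\theta$ be the smallest $q\in\mathcal G$ with $T(u,i,q)\le\theta$, or $1$ if there is none. Take the smallest $\theta\in\delta\mathbb Z$ with $\sum_iq_i^\theta<1$. Output the weighted average of $q^\theta$ and $q^{\theta-\delta}$ that has total mass one.

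4. **Record.** Observe the chosen item and add this round's term to each graph in (2).

**Theorem 2.** *On every sequence, RGF-CF is well defined, uses a number of arithmetic operations polynomial in $N$, and makes balanced predictions.*

### 4.2 Comparison with Trained Embeddings

**Theorem 3.** *On every sequence, and simultaneously for all $k\ge1$ and $B\ge0$, RGF-CF satisfies*
$$\sup_{P\in\mathcal S_k}\operatorname{Reg}(P)\le Ck\sqrt{nN}\log N,\tag{5}$$
$$\sup_{P\in\mathcal E_B}\operatorname{Reg}(P)\le C(B+\log N)\sqrt{nN}.\tag{6}$$

**Remark (Interpretations of Theorem 3).** The benchmark in (5) is the global optimum of a nonconvex training problem, over all dimensions, evaluated on its own training data. The excess loss per interaction tends to zero once $N/n\gg k^2\log^2N$. It is a vanishing fraction of $\log N$ as soon as $N/n\gg k^2$.

For $\mathcal E_B$ alone, bounds like (6) follow from online matrix prediction [6, 7]. We include (6) to show that one untuned method covers both families.

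### 4.3 Top-$K$ Recommendation

Suppose that the interactions are i.i.d. with law $\mu(u)P^*(i\mid u)$. The *recall* $\operatorname{Rec}_K(Q)$ of a model $Q$ is the probability that a fresh interaction $(u,i)$ has $i$ among the top $K$ items of $Q(\cdot\mid u)$. No recommender has larger recall than $P^*$. Put
$$d_H^2(P,Q)=\sum_u\mu(u)\sum_i\Big(\sqrt{P(i\mid u)}-\sqrt{Q(i\mid u)}\Big)^2.$$
Steps 2 and 3 define $Q_t(\cdot\mid u)$ for every user, including those who do not arrive in round $t$. Let $\bar Q=\frac1N\sum_tQ_t$.

**Theorem 4.** *RGF-CF has the following properties for every $k\ge1$.*

*(a) For every sequence, every $P\in\mathcal S_k$ and every $\varepsilon\in(0,1]$,*
$$\#\{t:Q_t(i_t\mid u_t)\le\varepsilon P(i_t\mid u_t)\}\le\varepsilon N+Ck\sqrt{nN}\log\log N.$$

*(b) For i.i.d. interactions with arbitrary $\mu$ and $P^*$,*
$$\mathbb E\,d_H^2(P^*,\bar Q)\le16\inf_{P\in\mathcal S_k}d_H^2(P^*,P)+Ck\sqrt{n/N}\,\log\log N.$$
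*If moreover $P^*\in\mathcal S_k$, then*
$$\mathbb E\max_K\big[\operatorname{Rec}_K(P^*)-\operatorname{Rec}_K(\bar Q)\big]\le C\left(\frac{nk^2(\log\log N)^2}{N}\right)^{1/4}.$$

**Remark (Interpretations of Theorem 4).** Part (a) needs no statistical assumption. Fix any model in $\mathcal S_k$, and consider the interactions to which it gives probability at least $1/K$. Apart from the stated number of exceptions, all of them appear in the top $K/\varepsilon$ recommendations of RGF-CF. Under the assumptions of part (b), the lists need not be lengthened.

## 5 Comparison with All Efficient Recommenders

With unlimited computation, regret $O(kn\log N)$ is possible for $k\le n$. To see this, note that a model in $\mathcal S_k$ uses at most $kn$ coordinates, and rescale them so that all entries lie in $[0,1]$. Round the entries up to multiples of $N^{-3}$. Each row sum grows by at most $2/N$, so renormalizing costs at most $2$ in total log-loss. There are $N^{O(kn)}$ rounded models, and their uniform Bayesian mixture has the stated regret.

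A lower bound matching (5) must therefore be computational. We base it on the stochastic block model. In this model, $n$ vertices receive independent uniform labels $\sigma_v\in\{1,\dots,r\}$. Given the labels, distinct vertices $v,w$ are joined independently with probability
$$\frac dn\big(1-\lambda+r\lambda\,\mathbf 1\{\sigma_v=\sigma_w\}\big).$$
Let $\xi=\mathbf 1\{\sigma_1=\sigma_2\}-1/r$.

**Conjecture (Quantitative Kesten–Stigum).** *Fix $d>0$ and $\lambda\in(0,1)$ with $d\lambda^2<1$, and let $r=\lfloor n^{1/10}\rfloor$. Every $\{0,1\}$-valued estimator $f$ computed from the graph in randomized polynomial time satisfies*
$$\mathbb E[f\xi]\le o(r^{-1/8})\sqrt{\mathbb E f^2\;\mathbb E\xi^2}.$$

The original conjecture [16] concerns fixed $r$ and vanishing correlation. The form above has growing $r$ and specifies a rate. It is supported by Chin, Mossel, Sohn and Wein [17, Theorem 1.3]. For these parameters and some $c>0$, they prove the inequality for all polynomials of degree at most $n^c$, with the much smaller factor $O(\sqrt{r/n})=O(r^{-9/2})$. Only Theorem 5 uses the conjecture.

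**Theorem 5.** *Assume the conjecture. Fix integers $k\ge2$ and $\kappa\ge k^2$, and fix $\varepsilon\in(0,1]$. Let $|\mathcal U|=|\mathcal I|=n/2$ and $N=\kappa n$. For every randomized polynomial-time recommender and all large even $n$, the following hold.*

*(a) There are a sequence and a model $P\in\mathcal S_k$ with*
$$\mathbb E\operatorname{Reg}(P)\ge\tfrac1{500}\,k\sqrt{nN}\log N.$$

*(b) There are a sequence and a model $P\in\mathcal S_k$ with*
$$\mathbb E\,\#\{t:Q_t(i_t\mid u_t)\le\varepsilon P(i_t\mid u_t)\}\ge\tfrac1{11}\,k\sqrt{nN}.$$

**Remark (Interpretations of Theorem 5).** In this regime, (5) is optimal up to an absolute constant, including its logarithm. The second term in Theorem 4(a) is optimal up to $\log\log N$. The lower bound applies to any network trained in polynomial time, even if $k$ is known.

To make the regret a small fraction of $N\log N$, order $k$ interactions per node suffice with unlimited computation. Under the conjecture, efficient methods need order $k^2$, and RGF-CF attains this.

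## 6 Related Works

### 6.1 Collaborative Filtering Methods

The filter view of CF used here comes from Shen et al. [1]. Their ranking theorem concerns the observed interactions, whereas our bounds concern interactions not yet seen. Recent work on filter-based CF learns the filter [21] or reduces its memory cost [22].

Huang et al. [4] showed that certain low-rank probability matrices can be learned from a number of samples linear in $n$. The closest statistical result is that of Jain and Orlitsky [5]. They learn any rank-$r$ probability matrix to $\ell_1$ error $\varepsilon$ from $O(nr\varepsilon^{-2}\log^2(r/\varepsilon))$ independent samples. Their result allows signed factors, and it is stronger than Theorem 4(b) when $r$ is comparable to $k$. Our bounds remain useful when $r$ is of order $n$.

Algorithms for overlapping communities [18, 19, 20] recover memberships under generative or separation assumptions. We do not recover memberships, and Theorems 3 and 4(a) need no such assumptions. To our knowledge, no earlier polynomial-time method has a log-loss guarantee against $\mathcal S_k$ that is polynomial in $k$ and independent of the rank.

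### 6.2 Online Matrix Prediction and Calibration

Dimension-free bounds for score matrices of bounded norm are known in the batch setting [9] and in the online setting with convex losses [6]. The log-determinant potential in our proof is due, in this context, to Christiano [7]. Awasthi et al. [8] sharpened its analysis and proved a matching computational lower bound for online local learning. Their regret grows with the square root of the number of labels.

Step 3 is a form of defensive forecasting [10], and averaging two neighboring forecasts follows Foster [11]. Theorem 1 is a multicalibration property in the spirit of [12]. Deriving loss guarantees from residual tests follows [13], and Dwork et al. [14] apply this approach to link prediction with kernels. The use of Fourier expansions to bound factorization norms is classical [15].

The new ingredients are the niche-by-niche test (4), its realization by phase-weighted graphs at a cost of $k$, and the reduction showing that this cost is necessary.

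## 7 Conclusions

A fixed combination of graph filters, applied to residual graphs, competes on every interaction sequence with nonnegative sparse embeddings of unlimited rank. The amount of data it needs is governed by the number of niches per node. Under a quantitative Kesten–Stigum conjecture, its log-loss guarantee is optimal among polynomial-time methods when $k\ge2$ and $N/n\ge k^2$ are fixed.

The result is theoretical. The method stores dense $n\times n$ matrices, we have not tested it, and our constants are too large to give numerical guarantees on current benchmarks. It remains open whether the factor $\log\log N$ can be removed and whether the running time can be made nearly linear.

## 8 Proofs

### 8.1 Proof of Theorem 1

The proof uses Lemmas 1 and 2 below.

Discard the coordinates on which all item vectors vanish. Rescale each remaining coordinate so that $\max_iy_{ic}=1$, keeping the products $x_{uc}y_{ic}$ fixed. Then $x_{uc}\le1$, because $x_u^Ty_i\le1$.

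Set to zero all entries smaller than $N^{-3}$. For $q\ge N^{-2}$, each term removed from $F_a$ is at most $1/N\le\delta$. There are at most $k$ nonzero terms, so $F_a$ changes by at most $k\delta$. Every remaining term satisfies
$$\log(x_{uc}y_{ic}/q)\in[-6\log N,\,2\log N].$$

Define $x^{(j)}_{uc}=x_{uc}^{\iota s_j}$ on the remaining support, and $x^{(j)}_{uc}=0$ elsewhere. Define $y^{(j)}_{ic}$ in the same way. These vectors have squared norm at most $k$. Applying Lemma 2 to each term gives
$$\Big|F_a(u,i,q)-\operatorname{Re}\sum_{j=0}^J\gamma_j\,(x_u^{(j)})^Ty_i^{(j)}\,q^{-\iota s_j}\Big|\le2k\delta,$$
with $|\gamma_j|\le10\Lambda_a\alpha_j$. By Lemma 1 and (3),
$$\Big|\sum_t\operatorname{res}_t[F_a]\Big|\le4kN\delta+\frac{80k\Lambda_a}{\delta}\sum_j\alpha_j\operatorname{tr}D_j\le(4+240\Lambda_a)\,k\sqrt{nN}.\qquad\square$$

**Lemma 1.** *Suppose $D_j-A_j\succ0$. Let $a_u,b_i$ be complex vectors of squared norm at most $\beta$. Then*
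$$\Big|\sum_t\operatorname{res}_t\big[a_u^Tb_i\,q^{-\iota s_j}\big]\Big|\le\frac{8\beta}{\delta}\operatorname{tr}D_j.$$

*Proof.* By (2), the sum equals $16S/\delta$, where $S=\sum_{u,i}R_j(u,i)\,a_u^Tb_i$. Multiplying all $a_u$ by a common phase, we may assume that $S\ge0$. For each coordinate $c$, let $z_c\in\mathbb C^n$ have entries $\overline{a_{uc}}$ on users and $b_{ic}$ on items. Then
$$2S=\sum_cz_c^*A_jz_c\le\sum_cz_c^*D_jz_c\le\beta\operatorname{tr}D_j.\qquad\square$$

**Lemma 2.** *Let $f_0(x)=x$, $f_1(x)=\psi_1(e^x)$ and $f_2(x)=\psi_2(e^x)$, and put $\Lambda_0=M$. For each $a\in\{0,1,2\}$, there are complex numbers $\gamma_j$ with $|\gamma_j|\le10\Lambda_a\alpha_j$ such that*
$$\Big|f_a(x)-\operatorname{Re}\sum_{j=0}^J\gamma_je^{\iota s_jx}\Big|\le\delta\qquad\text{for all }x\in[-6\log N,\,2\log N].$$

*Proof.* Write the interval as $[x_-,x_+]$, and note that its length is $M$. Expand $f=f_a$ in the cosine series $\sum_{j\ge0}c_j\cos(s_j(x-x_-))$. We have $|c_0|\le\sup|f|$, which is at most $M$ for $a=0,1$ and at most $2$ for $a=2$.

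The three derivatives are $1$, $\min\{e^x,1\}$ and $e^{-|x|}$. Each is Lipschitz and satisfies
$$|f'(x_-)|+|f'(x_+)|+\int_{x_-}^{x_+}|f''|=2.$$
For $j\ge1$, two integrations by parts therefore give
$$|c_j|\le\frac{4}{Ms_j^2}\le\frac{M}{2j^2}.$$
The series converges uniformly to $f$, and its tail beyond $J$ is at most $M/(2J)\le\delta$.

For $a=2$ we also have $\int|f'|\le2$, so one integration by parts gives $|c_j|\le4/(\pi j)$. Hence $|c_j|\le2\min\{1,M/j\}/j$ in this case. In all three cases, $\gamma_j=c_je^{-\iota s_jx_-}$ satisfies the required bound. $\square$

### 8.2 Proof of Theorem 2

For an $n\times n$ Hermitian matrix $H\succ0$, let
$$\Phi(H)=\operatorname{tr}H-\log\det H-n\ge0.$$
We track $H_j=D_j-A_j$ and $\Psi=\sum_j\alpha_j\Phi(H_j)$. Initially $H_j=I$ and $\Psi=0$.

An increment in Step 1 preserves positive definiteness. It changes $\Phi(H_j)$ by
$$1-\log\big(1+W_j(v,v)\big)<1-\log3<0.$$
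So Step 1 terminates and does not increase $\Psi$. Afterwards, all diagonal entries of each $W_j$ are at most $2$, and Lemma 3 below applies.

Step 4 replaces $H_j$ by $H_j-\Delta_j$. The matrix $\Delta_j$ is Hermitian with zero diagonal, and the absolute values of its entries sum to at most $\delta/4$. Put $Z_j=W_j^{1/2}\Delta_jW_j^{1/2}$. Then
$$\|Z_j\|_F\le\sum_{v,w}|\Delta_j(v,w)|\sqrt{W_j(v,v)W_j(w,w)}\le\frac\delta2\le\frac12.$$
Hence $H_j-\Delta_j\succ0$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\Phi(H_j-\Delta_j)-\Phi(H_j)=-\log\det(I-Z_j)\le\operatorname{tr}(W_j\Delta_j)+\frac{\delta^2}4.$$
By the definition of $T$ and Lemma 3,
$$\sum_j\alpha_j\operatorname{tr}(W_j\Delta_j)=2\operatorname{Re}\sum_{j,i}\alpha_jW_j(i,u_t)\,\Delta_j(u_t,i)=\frac\delta8\operatorname{res}_t[T]\le\frac{3\delta^2}8.$$
Each round thus increases $\Psi$ by at most $5\delta^2/8$, and $\Psi\le5n/8$ at all times.

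For $x>0$ we have $x\le2(x-\log x-1)+2\log2$. Apply this to the eigenvalues of $H_j$, and use $\operatorname{tr}H_j=\operatorname{tr}D_j$. We obtain
$$\sum_j\alpha_j\operatorname{tr}D_j\le2\Psi+2n\log2\le3n.$$
This proves (3).

It also bounds the total number of increments of $D_j$ by $3n/\alpha_j\le15nJ^2$. There are $O(\delta^{-1}\log N)$ filters, $O(\delta^{-2}\log N)$ levels and $O(\delta^{-1})$ candidate thresholds. The total work is therefore polynomial in $N$. $\square$

**Lemma 3.** *Suppose that every $W_j$ is positive definite with diagonal entries at most $2$. Then Step 3 is well defined, $-2\le\theta\le3$, and $\operatorname{res}_t[T]\le3\delta$ whichever item is chosen.*

*Proof.* Write $T_i(q)=T(u_t,i,q)$. All entries of $W_j$ have modulus at most $2$, so $|T_i(q)|\le2$. As a function of $\log q$, $T_i$ has Lipschitz constant at most $2s_J\le7/\delta$. Its values at adjacent levels of $\mathcal G$ thus differ by at most $\delta$.

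The mass $\sum_iq_i^\theta$ is nonincreasing in $\theta$. It equals $|\mathcal I|\ge1$ for $\theta<-2$, and $|\mathcal I|N^{-2}<1$ for $\theta\ge2$. So the selected threshold exists and lies in $[-2,3]$. The vector $q^{\theta-\delta}$ has mass at least one, so the required average exists.

Let $q$ be either of the two vectors. It has the following properties.

- If $q_i<1$, then $T_i(q_i)\le\theta$.
- If $q_i>N^{-2}$, then $T_i$ exceeds $\theta-\delta$ at the preceding level. Hence $T_i(q_i)\ge\theta-2\delta$.

Now consider
$$\sum_i\big(\mathbf 1\{i=i_t\}-q_i\big)\big(T_i(q_i)-\theta\big).$$
The term with $i=i_t$ is nonpositive: it vanishes if $q_i=1$, and otherwise the first property applies. Any other term is at most $2\delta q_i$ if $q_i>N^{-2}$, and at most $5N^{-2}$ otherwise. Constants have zero residual, so averaging over the two vectors gives
$$\operatorname{res}_t[T]\le2\delta+5/N\le3\delta.$$
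The last step uses $N\delta=\sqrt{nN}>5$. $\square$

### 8.3 Proof of Theorem 3

The predictions are balanced by Theorem 2. In round $t$, write $p_i=P(i\mid u_t)$.

Let $P\in\mathcal S_k$. By (4) and $\psi_1(z)\ge1+\log z$,
$$\operatorname{res}_t[F_1]\ge\Big\langle1+\log\frac{p_{i_t}}{q_{i_t}}\Big\rangle-\sum_ip_i\ge\log\frac{p_{i_t}}{Q_t(i_t\mid u_t)}.$$
The second step is Jensen's inequality. Summing over $t$ and applying Theorem 1 proves (5).

Let $P\in\mathcal E_B$, and put $g(u,i,q)=e_u^Te_i-\log q$. This differs from $\log(P(i\mid u)/q)$ by a function of $u$. Using $q\log(p/q)\le p-q$ and Jensen's inequality,
$$\operatorname{res}_t[g]=\Big\langle\log\frac{p_{i_t}}{q_{i_t}}-\sum_iq_i\log\frac{p_i}{q_i}\Big\rangle\ge\log\frac{p_{i_t}}{Q_t(i_t\mid u_t)}.$$
Rescale the embeddings, keeping their dot products, so that all squared norms are at most $B$. Since $s_0=0$ and $\operatorname{tr}D_0\le15n$, Lemma 1 gives
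$$\sum_t\operatorname{res}_t[e_u^Te_i]\le120B\sqrt{nN}.$$
Next apply Lemma 2 to $f_0$ at $x=-\log q$, and Lemma 1 with $a_u=b_i=1$. Together with (3), they give
$$\sum_t\operatorname{res}_t[-\log q]\le(240M+2)\sqrt{nN}.$$
Adding the last two bounds proves (6). $\square$

### 8.4 Proof of Theorem 4

(a) Apply Theorem 1 to the vectors $\varepsilon x_u$ and $y_i$. For $p>0$, the function $q\mapsto\psi_2(p/q)$ equals $2-q/p$ for $q\le p$ and $p/q$ for $q\ge p$. It is therefore convex. By (4) and Jensen's inequality,
$$\operatorname{res}_t[F_2]\ge\psi_2\!\left(\frac{\varepsilon P(i_t\mid u_t)}{Q_t(i_t\mid u_t)}\right)-\varepsilon\ge\mathbf 1\{Q_t(i_t\mid u_t)\le\varepsilon P(i_t\mid u_t)\}-\varepsilon.$$
Sum over $t$, and use $\log M\le4\log\log N$.

(b) Fix $P\in\mathcal S_k$, and let $F_2$ be its test function. Condition on the past and on $u_t=u$. Write $p_i^*=P^*(i\mid u)$ and $p_i=P(i\mid u)$. The conditional mean of $\operatorname{res}_t[F_2]=\operatorname{res}_t[F_2-1]$ is
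$$\Big\langle\sum_i(p_i^*-q_i)\big(F_2(u,i,q_i)-1\big)\Big\rangle.$$
By (4), Lemma 4 below, and the convexity of $q\mapsto(\sqrt p-\sqrt q)^2$, this is at least
$$\frac12\sum_i\Big(\sqrt{p_i^*}-\sqrt{Q_t(i\mid u)}\Big)^2-8\sum_i\Big(\sqrt{p_i^*}-\sqrt{p_i}\Big)^2.$$
The model $Q_t$ depends only on the past, and $u_t$ is independent of the past. Taking expectations, summing over $t$ and applying Theorem 1 gives
$$\frac1N\sum_t\mathbb E\,d_H^2(P^*,Q_t)\le16\,d_H^2(P^*,P)+488\,k\delta\log M.$$
By convexity, the same bound holds for $\bar Q$. Taking the infimum over $P$ proves the first claim.

For the second claim, fix a user. Let $L^*$ and $L$ be the top-$K$ lists of $P^*$ and $\bar Q$ for that user. Since $\bar Q(L)\ge\bar Q(L^*)$,
$$P^*(L^*)-P^*(L)\le(P^*-\bar Q)(L^*\setminus L)+(\bar Q-P^*)(L\setminus L^*)\le\|P^*-\bar Q\|_1.$$
By Cauchy–Schwarz, the average of the right side over users is at most $2d_H(P^*,\bar Q)$. This bound holds for every $K$. The first claim and Jensen's inequality finish the proof. $\square$

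**Lemma 4.** *Let $p,p'\ge0$ and $q>0$, and suppose that $\psi_2(p'/q)\le F\le p'/q$. Then*
$$(p-q)(F-1)\ge\tfrac12\big(\sqrt p-\sqrt q\big)^2-8\big(\sqrt p-\sqrt{p'}\big)^2.$$

*Proof.* By homogeneity, assume $q=1$. Put $w=|\sqrt p-\sqrt{p'}|$.

Suppose $p\le1$, and let $y=1-p$, so that $1-\sqrt p\le y\le1$. We have $F\le p'\le p+2w+w^2$. Hence
$$(p-1)(F-1)\ge y^2-2yw-w^2\ge y^2/2-3w^2.$$

Suppose $p>1$, and let $y=(p-1)/\sqrt p\ge\sqrt p-1$. We have $p'/p\ge1-2w/\sqrt p$. The function $\psi_2$ is increasing and concave, vanishes at zero, and is at most $2$. Therefore
$$F\ge\psi_2(p)\min\{1,p'/p\}\ge2-\frac1p-\frac{4w}{\sqrt p}.$$
It follows that $(p-1)(F-1)\ge y^2-4yw\ge y^2/2-8w^2$. $\square$

### 8.5 Proof of Theorem 5

We hide a given block model among independent copies of its planted part. Throughout, $k,\kappa,\varepsilon$ are fixed and $n\to\infty$.

**The random sequence.** Put
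$$m=\frac n2,\qquad r=\lfloor n^{1/10}\rfloor,\qquad a=4\kappa,\qquad b=\sqrt\kappa,\qquad p_0=\frac am,\qquad p_1=\frac{br}{m-a}.$$
Draw $k-1$ independent uniform labelings $\sigma^1,\dots,\sigma^{k-1}$ of the nodes by $\{1,\dots,r\}$. Given the labelings, draw the following bipartite graphs, with all edges independent.

- $G_0$ contains each user–item pair with probability $p_0$.
- For $1\le l\le k-1$, $G_l$ contains each pair with $\sigma_u^l=\sigma_i^l$ with probability $p_1$.

Let $G$ be their union, as a simple graph. Give its edges independent uniform arrival times in $[0,1]$, and present the first $N$ edges to the recommender. If there are fewer than $N$ edges, pad the sequence with a fixed pair.

Call a pair *planted* if its labels agree in at least one labeling. Put
$$\rho=\frac{(k-1)b}{a+(k-1)b}.$$
Since $\kappa\ge k^2$ and $k\ge2$, we have $\rho\ge k/(10\sqrt\kappa)$, that is,
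$$\rho N\ge k\sqrt{nN}/10.\tag{7}$$

By Chernoff bounds, the following hold with probability $1-o(1)$.

- Every label class has $(1+o(1))m/r$ users and $(1+o(1))m/r$ items.
- Only $O(m^2/r^2)$ pairs agree in more than one labeling.
- $G$ has $(a+o(1))m$ unplanted edges and $((k-1)b+o(1))m$ planted edges.

Since $am=2N$, no padding is then needed. The first $N$ edges form a uniform subset of the edges, so with probability $1-o(1)$ they include $(\rho+o(1))N$ planted ones. Call the intersection of these events *good*.

**The benchmark.** On the good event, define
$$P(i\mid u)=\frac1k\left(\frac1m+\sum_{l=1}^{k-1}\frac{\mathbf 1\{\sigma_i^l=\sigma_u^l\}}{\#\{i'\in\mathcal I:\sigma_{i'}^l=\sigma_u^l\}}\right).$$
Otherwise let $P$ be uniform. In both cases $P\in\mathcal S_k$. On the good event, $mP\ge1/k$ on all pairs and $mP\ge r/(2k)$ on planted pairs. Therefore
$$\mathbb E\sum_t\log\big(mP(i_t\mid u_t)\big)\ge(1-o(1))\,\rho N\log r.\tag{8}$$

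**The recommender.** Call round $t$ a *hit* if $mQ_t(i_t\mid u_t)\ge r^{3/4}$. By Lemma 5 below, the expected number of hits is $o(N)$. We bound $\mathbb E\sum_t\log(mQ_t(i_t\mid u_t))$ by splitting the rounds into three groups.

- Hits and padded rounds contribute at most $\log m=O(\log r)$ each. Their expected total is at most $o(N\log r)$.
- Other planted rounds contribute at most $\frac34\log r$ each.
- Other unplanted rounds contribute at most $mQ_t(i_t\mid u_t)$ each. By Lemma 5, their expected total is at most $O(N)$.

The sum is at most $(\frac34+o(1))\rho N\log r$. Combining this with (7), (8) and $\log r=(\frac1{10}+o(1))\log N$, we obtain
$$\mathbb E\operatorname{Reg}(P)\ge\Big(\frac1{400}-o(1)\Big)k\sqrt{nN}\log N.$$
The sequence and $P$ are independent of the recommender's random choices. Hence some fixed sequence and model satisfy (a).

For (b), note that $\varepsilon r/(2k)\ge r^{3/4}$ for large $n$. On the good event, every planted round with $Q_t(i_t\mid u_t)>\varepsilon P(i_t\mid u_t)$ is therefore a hit. So the expected number of rounds counted in (b) is at least $(\rho-o(1))N$. Apply (7) and fix the sequence and the model as before. $\square$

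**Lemma 5.** *For the random sequence above, the expected sum of $mQ_t(i_t\mid u_t)$ over the presented unplanted edges of $G$ is $O(N)$. If the conjecture holds and the recommender runs in polynomial time, then the expected number of hits is $o(N)$.*

*Proof.* For $s\in[0,1]$, let $Q^s(\cdot\mid u)$ be the prediction for user $u$ after the edges arriving before time $s$ have been presented. Set $Q^s=0$ if $N$ edges have already arrived.

Given the labelings, the pairs are independent. The pair $(u,i)$ is an edge with probability
$$p_{ui}\le p_0+p_1\sum_l\mathbf 1\{\sigma_u^l=\sigma_i^l\}\le\frac12$$
for large $n$. Let $\phi_s(u,i)\ge0$ depend only on the labelings, the recommender's random choices, and the history before time $s$. Conditioning on $(u,i)$ arriving at time $s$ gives this history the same law as conditioning on $(u,i)$ not arriving before time $s$. The latter event has probability at least $1/2$. Writing $\tau_{ui}$ for the arrival time, we conclude that
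$$\mathbb E\sum_{(u,i)\in G}\phi_{\tau_{ui}}(u,i)\le2\int_0^1\mathbb E\sum_{u,i}p_{ui}\,\phi_s(u,i)\,ds.\tag{9}$$

Take $\phi_s(u,i)=mQ^s(i\mid u)$ on unplanted pairs and $0$ elsewhere. The right side of (9) is at most $2p_0m^2=4N$. This proves the first claim.

Now take $\phi_s(u,i)=\mathbf 1\{mQ^s(i\mid u)\ge r^{3/4}\}$. Let $f=\phi_s(u,i)$ for independent uniform $s$, $u$ and $i$. Each row of $Q^s$ sums to at most one, so
$$\mathbb Ef^2=\mathbb Ef\le r^{-3/4}.$$
The joint law of $G$ and the labelings is invariant under permuting the $k-1$ labelings. Padded rounds contribute $o(N)$ hits in expectation. By (9), the expected number of hits is therefore at most
$$o(N)+2p_0m^2r^{-3/4}+2(k-1)p_1m^2\,\mathbb E\big[f\,\mathbf 1\{\sigma_u^1=\sigma_i^1\}\big].$$
Suppose that the expected number of hits is $\Omega(N)$ along a subsequence. The second term is $o(N)$ and $p_1m^2=\Theta(rN)$, so the last expectation is $\Omega(1/r)$. With $\xi=\mathbf 1\{\sigma_u^1=\sigma_i^1\}-1/r$, this gives
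$$\frac{\mathbb E[f\xi]}{\sqrt{\mathbb Ef^2\;\mathbb E\xi^2}}\ge\frac{\Omega(r^{-1})-r^{-7/4}}{r^{-3/8}\,r^{-1/2}}=\Omega(r^{-1/8}).\tag{10}$$

It remains to compute $f$ from a block model. Take $d=2(a+b)$ and $\lambda=b/(a+b)$, so that
$$d\lambda^2=\frac{2b^2}{a+b}<\frac12.$$
Its edge probability is $p_0$ between different labels. Between equal labels it is $(a+br)/m=p_0+(1-p_0)p_1$.

Given a sample of this block model, split its vertices into two fixed halves, with vertex 1 a user and vertex 2 an item. Keep the edges between the halves, and rename the users and the items by independent uniform permutations. The resulting graph and its hidden labeling have the law of $(G_0\cup G_1,\sigma^1)$. The new names of vertices 1 and 2 form an independent uniform pair $(u,i)$.

Generate the other labelings and graphs, the arrival times and $s$. Run the recommender on the union up to time $s$, and output $\phi_s(u,i)$. This is a randomized polynomial-time estimator satisfying (10), which contradicts the conjecture. $\square$

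## References

[1] Y. Shen, Y. Wu, Y. Zhang, C. Shan, J. Zhang, K. B. Letaief, and D. Li. How powerful is graph convolution for recommendation? CIKM, 2021.

[2] X. He, K. Deng, X. Wang, Y. Li, Y. Zhang, and M. Wang. LightGCN: Simplifying and powering graph convolution network for recommendation. SIGIR, 2020.

[3] T. Hofmann. Latent semantic models for collaborative filtering. ACM Transactions on Information Systems, 2004.

[4] Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. ITCS, 2018.

[5] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. NeurIPS, 2020. arXiv:2010.00064.

[6] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

[7] P. Christiano. Online local learning via semidefinite programming. STOC, 2014.

[8] P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015. arXiv:1503.02193.

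[9] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[10] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. AISTATS, 2005.

[11] D. P. Foster. A proof of calibration via Blackwell's approachability theorem. Games and Economic Behavior, 1999.

[12] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[13] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[14] C. Dwork, C. Hays, N. Immorlica, J. C. Perdomo, and P. Tankala. From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. COLT, 2025.

[15] G. Bennett. Schur multipliers. Duke Mathematical Journal, 1977.

[16] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Physical Review E, 2011.

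[17] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. COLT, 2025. arXiv:2503.03047.

[18] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. Finding overlapping communities in social networks: Toward a rigorous approach. EC, 2012.

[19] A. Anandkumar, R. Ge, D. Hsu, and S. M. Kakade. A tensor approach to learning mixed membership community models. Journal of Machine Learning Research, 2014.

[20] S. B. Hopkins and D. Steurer. Bayesian estimation from few samples: Community detection and related problems. arXiv:1710.00264, 2017.

[21] Y. He, C. Xu, Z. Zhu, H. Yin, and W. Zhang. ASPIRE: Make spectral graph collaborative filtering great again via adaptive filter learning. arXiv:2604.22549, 2026.

[22] J.-D. Park and W.-Y. Shin. Memory is no longer a bottleneck: Memory-efficient graph filtering for scalable collaborative filtering. arXiv:2606.21540, 2026.
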